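\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pfa}{P_{\mathrm{FA}}}
\newcommand{\Pmd}{P_{\mathrm{MD}}}
\newcommand{\Pie}{P_{\mathrm{IE}}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setD}{\mathcal{D}}

\begin{document}
\title{On Joint Detection and Decoding:\\
A Short Proof of the $\beta\beta$ Achievability Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a receiver that has to decide whether a frame is occupied and, if it
is, recover the message. Lancho, \"Ostman, and Durisi bounded the false-alarm,
misdetection, and error probabilities that can be achieved simultaneously by
time sharing between four deterministic codes. We give a short proof of their
bound, for arbitrary channels and with the same constants. It rests on one
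pointwise inequality for the largest of the codeword likelihoods, and the only
result it quotes is the Neyman--Pearson lemma. It needs no sequential decoder,
no test built from the random codebook, and no appeal to Carath\'eodory's
theorem. With a few more lines, the argument shows that the induced output
distribution is an optimal auxiliary distribution once the decoding parameter
is optimized, and that three deterministic codes on two codebooks suffice. A
ternary channel shows that neither number can be lowered in general.
\end{abstract}

\section{Introduction}
Finite-blocklength information theory quantifies how reliably a short packet
can be decoded~\cite{ppv10}. When transmissions are sporadic, the receiver also
has to notice that a packet was sent. A code must then meet three requirements
at once, on the probabilities of false alarm (FA), of misdetection (MD), and of
inclusive error (IE), i.e., failure to deliver a transmitted message for any
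reason.

Lancho, \"Ostman, and Durisi~\cite[Th.~1]{lod21} gave a general achievability
bound for this problem. Its statement involves three binary hypothesis tests
and time sharing between four codes. How much of this structure has to appear
in the coding argument itself?

\paragraph*{Prior Art}
The optimal receiver for a given codebook, which performs maximum-likelihood
(ML) decoding inside a detection region, was identified in~\cite{wm14} and
analyzed there in terms of error exponents. The nonasymptotic analysis
in~\cite{lod21} follows instead the proof of the $\beta\beta$ bound of Yang
\emph{et al.}~\cite[Th.~1]{yang18}. A first randomized test detects the packet.
A second one is applied to the codewords in turn until one of them passes. The
error event is split into three parts, the last of which is recast as a third
test, whose internal randomness comprises the codebook and the message.
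Finally, Carath\'eodory's theorem is applied in $\mathbb{R}^3$, as
in~\cite[Th.~19]{ppv11}. For general alphabets, this step also relies on the
fact that the mean of a random vector lies in the convex hull of its range, and
not merely in the closure of the hull.

We know of no other proof of this bound. The later work~\cite{ocrb24} derives
different bounds, for the binary-input Gaussian channel. For decoding alone,
Cheng~\cite{cheng23} gave a very short proof of a dependence-testing (DT)
bound that covers classical-quantum channels. It has the factor $M-1$, whereas
$(M-1)/2$ is needed here.

\paragraph*{Contributions}
We prove~\cite[Th.~1]{lod21} in three elementary steps. First, telescoping the
running maximum of the likelihoods bounds the IE probability under ML decoding
by an expression whose mean can be read off. Second, an average over pairs of
codebooks shows that two of them suffice. Third, truncating a test produces the
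$\beta\beta$ expression. The auxiliary distribution appears only in this last
step, which involves no code. As by-products, we identify an optimal auxiliary
distribution and the number of deterministic codes needed in the worst case.
The converse bound~\cite[Th.~2]{lod21} is not considered.

Several ingredients are borrowed. Ordering the codewords to gain the factor
$1/2$ comes from the DT bound~\cite[Th.~17]{ppv10}; our pointwise inequality is
an algebraic counterpart of the union bound used there. Changing the output
measure by means of a test is the idea of~\cite{yang18}. The average over pairs
adapts the classical decomposition of a centered distribution into centered
two-point distributions, familiar from the Skorokhod
embedding~\cite[Ch.~14]{kallenberg}. That the number of time-shared codes can
be lowered to the number of constraints was observed, for random access,
in~\cite{yke21}.

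\paragraph*{Notation}
All sets and functions are measurable. We write $P[f]=\int f\,\mathrm{d}P$ and
$a^+=\max\{a,0\}$, and we denote indicator functions by $\ind$. A \emph{test}
is a function with values in $[0,1]$. For probability measures $P$, $Q$ and
$\beta\in[0,1]$, let
\begin{equation}\label{eq:alpha}
\alpha_\beta(P,Q)\triangleq
\min\{P[1-\phi]:\phi\text{ a test},\ Q[\phi]\le\beta\}.
\end{equation}
By the Neyman--Pearson lemma~\cite[Th.~3.2.1]{lr05}, the minimum is attained by
a test of the form
\begin{equation}\label{eq:np}
\phi=(1-\theta)\ind_{\setD_0}+\theta\ind_{\setD_1},\qquad\theta\in[0,1],
\end{equation}
where $\setD_0$ and $\setD_1$ are the sets on which the likelihood ratio
exceeds a threshold strictly and weakly, respectively.

\section{System Model}
We use the model of~\cite{lod21}. A frame consists of $n$ channel uses, and the
input $x\in\mathcal{X}^n$ produces an output with law $W_x$ on $\mathcal{Y}^n$.
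The alphabets and the Markov kernel $W$ are arbitrary. An idle transmitter
sends a distinguished input $\varnothing$.

A \emph{codebook} is a list $c=(c_1,\dots,c_M)$ of inputs, not necessarily
distinct. A \emph{deterministic code} is a codebook together with a partition
$\setR_0,\dots,\setR_M$ of $\mathcal{Y}^n$. The receiver reports an empty frame
on $\setR_0$ and message $m$ on $\setR_m$, so that
\begin{align*}
\Pfa&\triangleq1-W_\varnothing(\setR_0),\\
\Pmd&\triangleq\frac1M\sum_{m=1}^M W_{c_m}(\setR_0),\\
\Pie&\triangleq1-\frac1M\sum_{m=1}^M W_{c_m}(\setR_m).
\end{align*}
Under \emph{time sharing}, a random variable known at both ends selects the
deterministic code, and the three probabilities are averaged accordingly.

\section{Nonasymptotic Bounds}
\subsection{Joint Detection and Decoding}
Fix an integer $M\ge1$ and a distribution $P_X$ on $\mathcal{X}^n$. Let
$P_{XY}$ and $P_Y$ be the induced joint and output distributions, and put
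$\lambda\triangleq(M-1)/2$. The result to be proved is the following.

\begin{thm}[{\cite[Th.~1]{lod21}}]\label{thm:main}
Let $Q_Y$ be a distribution on $\mathcal{Y}^n$, and let
$\delta_1,\delta_2\in[0,1]$ with $\lambda\delta_2\le1$, i.e.,
$M\le2/\delta_2+1$. Set
\begin{equation}\label{eq:Delta}
\Delta\triangleq1-\alpha_{\lambda\delta_2}(P_Y,Q_Y)
+\alpha_{\delta_2}(P_{XY},P_XQ_Y).
\end{equation}
Time sharing between at most four deterministic codes with $M$ codewords
achieves
\begin{align}
\Pfa&\le\delta_1,\label{eq:fa}\\
\Pmd&\le\alpha_{\delta_1}(P_Y,W_\varnothing),\label{eq:md}\\
\Pie&\le\alpha_{\delta_1}(P_Y,W_\varnothing)+\Delta.\label{eq:ie}
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{rem}
The four codes arise as two codebooks times two detection regions, each
combined with ML decoding. The two tests in~\eqref{eq:Delta} are never run by
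the receiver, so their randomization does not have to be removed.
\end{rem}

Appendix~\ref{app:main} contains the whole proof of Theorem~\ref{thm:main}. The
remaining results are consequences of that proof. Let $f$ and $h$ be densities
of $P_{XY}$ and $P_XP_Y$ with respect to a common measure, and let
$\imath\triangleq\log(f/h)$ be the information density, which may be infinite.

\begin{thm}\label{thm:refined}
In the setting of Theorem~\ref{thm:main}, let $\phi$ be a test of the
form~\eqref{eq:np} that attains $\alpha_{\delta_1}(P_Y,W_\varnothing)$.
\begin{enumerate}
\item Time sharing between at most three deterministic codes, on at most two
codebooks, achieves~\eqref{eq:fa}, \eqref{eq:md}, and
\begin{equation}\label{eq:refined}
\Pie\le\alpha_{\delta_1}(P_Y,W_\varnothing)
+P_{XY}\bigl[\phi\min\{1,\lambda e^{-\imath}\}\bigr].
\end{equation}
\item The minimum of $\Delta$ over all $Q_Y$ and all admissible $\delta_2$
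equals $P_{XY}[\min\{1,\lambda e^{-\imath}\}]$ and is attained with $Q_Y=P_Y$.
In particular, \eqref{eq:refined} implies~\eqref{eq:ie}.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:refined}.
\end{IEEEproof}

\begin{rem}
The minimum in part~2 is the DT bound~\cite[Th.~17]{ppv10}. It was noted
in~\cite{yang18,lod21} that the choice $Q_Y=P_Y$ leads to this bound. Part~2
adds that, for a fixed $P_X$, other choices cannot make the bound tighter,
although they may make it much easier to evaluate.
\end{rem}

\subsection{Preamble-Based Detection}
The preamble-based achievability bound of~\cite{lod21} needs no separate coding
argument. Split the frame into a preamble part and a data part, and assume that
the channel law factorizes accordingly as $W^{\mathrm p}\times W^{\mathrm d}$,
as it does for memoryless channels. Let $X=(x_{\mathrm p},X_{\mathrm d})$ with
$x_{\mathrm p}$ fixed, and let $\phi(y_{\mathrm p})$ be a test of the
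form~\eqref{eq:np} that attains
$\epsilon\triangleq\alpha_{\delta_1}
(W^{\mathrm p}_{x_{\mathrm p}},W^{\mathrm p}_\varnothing)$.

Denote by $\Delta_{\mathrm d}$ and $B_{\mathrm d}$ the
quantities~\eqref{eq:Delta} and~\eqref{eq:B} for the data part. Step~3 of
Appendix~\ref{app:main}, applied to the data part with the constant detection
test~$1$, provides a test $t_{\mathrm d}$ with
$B_{\mathrm d}(t_{\mathrm d})\le\Delta_{\mathrm d}$. By the factorization,
$B(\phi t_{\mathrm d})=\epsilon+(1-\epsilon)B_{\mathrm d}(t_{\mathrm d})$.
Hence~\eqref{eq:general} gives $\Pfa\le\delta_1$, $\Pmd=\epsilon$, and
\[
\Pie\le\epsilon+(1-\epsilon)\Delta_{\mathrm d}.
\]

\section{A Numerical Example}\label{sec:example}
We now show that Theorem~\ref{thm:main} would be false with two deterministic
codes, or with a single codebook. Thus, no proof can dispense with time
sharing.

\subsection{Bounds for a Ternary Channel}
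Let $n=1$, $\mathcal{X}=\{\varnothing,a,b\}$, and $\mathcal{Y}=\{0,a,b\}$. The
inputs $\varnothing$ and $a$ are always received as $0$ and $a$, respectively.
The input $b$ is received as $0$ with probability $1/24$, and as $b$ otherwise.
Take $M=2$, $P_X(a)=3/4$, $P_X(b)=1/4$, $Q_Y=P_Y$, $\delta_1=1/3$, and
$\delta_2=5/8$.

Since $P_Y(0)=1/96$, we have $\alpha_{\delta_1}(P_Y,W_\varnothing)=1/144$. The
event $\{Y=X\}$ has probability at most $5/8$ under $P_XP_Y$ and probability
$95/96$ under $P_{XY}$. Together with $\alpha_\beta(P_Y,P_Y)=1-\beta$, this
yields $\Delta\le5/16+1/96$. So \eqref{eq:fa}--\eqref{eq:ie} imply
\begin{equation}\label{eq:targets}
\Pfa\le\frac13,\quad\Pmd\le\frac1{144},\quad\Pie\le\frac{95}{288}<\frac13.
\end{equation}

\subsection{Number of Codes Needed for the Ternary Channel}
Every deterministic code is of exactly one of three types.
\begin{enumerate}
\item $0\notin\setR_0$. Then $\Pfa=1$.
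\item $0\in\setR_0$ and $c\ne(a,a)$. Then $\Pmd\ge1/48$.
\item $0\in\setR_0$ and $c=(a,a)$. Then $\Pie\ge1/2$.
\end{enumerate}
If a time-sharing scheme meets~\eqref{eq:targets}, the total weights of the
three types satisfy $p_1\le1/3$, $p_2\le1/3$, and $p_3<2/3$. No two of them add
up to one, so all three types occur. Moreover, codes of types~2 and~3 have
different codebooks.

\section{Conclusion}
The achievability bound of~\cite{lod21} follows from a telescoping inequality,
an average over pairs of codebooks, and the truncation of a test. Three
deterministic codes on two codebooks always suffice to meet it, and on some
channels they are all needed. As in~\cite{lod21}, the detector ignores the
codebook. Detectors that exploit it can perform better~\cite{wm14,ocrb24} and
are not covered by our analysis.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\phi(y)$ be any test of the form~\eqref{eq:np}, and let $t(x,y)$ be any
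test with $t\le\phi$. The receiver selects $\setD_1$ with probability $\theta$
and $\setD_0$ otherwise. It reports an empty frame outside the selected set.
Inside, it performs ML decoding, breaking ties by index. Thus,
$\Pfa=W_\varnothing[\phi]$ for every codebook.

\emph{Step 1: Telescoping.}
Given a codebook $c$, let $w_m$ be the density of $W_{c_m}$ with respect to
$\sum_kW_{c_k}$. With an empty maximum read as zero, we have at every output
\begin{align}
\phi\max_m w_m&=\sum_{m=1}^M\phi\Bigl(w_m-\max_{k<m}w_k\Bigr)^{+}\nonumber\\
&\ge\sum_{m=1}^M t(c_m,\cdot)\Bigl(w_m-\sum_{k<m}w_k\Bigr).\label{eq:key}
\end{align}
The left-hand side integrates to $M(1-\Pie(c))$. Hence, $\Pie(c)$ is at most
\[
g(c)\triangleq1-\frac1M\sum_{m}W_{c_m}[t(c_m,\cdot)]
+\frac1M\sum_{k<m}W_{c_k}[t(c_m,\cdot)],
\]
where the last sum has $M\lambda$ terms. If the codebook $C$ has independent
$P_X$-distributed entries, then $\Ex[\Pmd(C)]=P_Y[1-\phi]$ and
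\begin{equation}\label{eq:B}
\Ex[g(C)]=B(t)\triangleq P_{XY}[1-t]+\lambda P_XP_Y[t].
\end{equation}

\emph{Step 2: Two codebooks.}
The bounded functions $u(c)\triangleq\Pmd(c)-P_Y[1-\phi]$ and
$v(c)\triangleq g(c)-B(t)$ have mean zero. If $u(C)=0$ almost surely, use a
single codebook with $u=0$ and $v\le0$. Otherwise, both $A\triangleq\{u>0\}$
and its complement have positive probability. The vectors $\Ex[(u,v)\ind_A]$
and $\Ex[(u,v)\ind_{A^c}]$ are opposite, so their determinant vanishes. With
$C'$ an independent copy of $C$, this reads
\[
\Ex\bigl[\bigl(u(C)v(C')-u(C')v(C)\bigr)\ind\{C\in A,\,C'\notin A\}\bigr]=0.
\]
So there are codebooks $c$, $c'$ with $u(c)>0\ge u(c')$ and
$u(c)v(c')-u(c')v(c)\le0$. Use $c$ and $c'$ with probabilities proportional to
$-u(c')$ and $u(c)$, respectively, independently of the detection set. Then $u$
averages to zero and $v$ to at most zero. In both cases, time sharing between
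at most $2\times2$ deterministic codes achieves
\begin{equation}\label{eq:general}
\Pfa=W_\varnothing[\phi],\quad\Pmd=P_Y[1-\phi],\quad\Pie\le B(t).
\end{equation}

\emph{Step 3: Truncation.}
Let the test $T$ attain $\alpha_{\delta_2}(P_{XY},P_XQ_Y)$, and set
\[
q(y)\triangleq\lambda P_X[T(\cdot,y)],\qquad
t\triangleq\phi\,T\,\ind\{q\le1\}.
\]
Then $1-t\le(1-\phi)+(1-T)+\ind\{q>1\}$ and
$\lambda P_XP_Y[t]\le P_Y[q\ind\{q\le1\}]$. Therefore,
\begin{align}
B(t)&\le P_Y[1-\phi]+P_{XY}[1-T]+P_Y[\min\{1,q\}]\nonumber\\
&\le P_Y[1-\phi]+\Delta.\label{eq:trunc}
\end{align}
The last inequality follows from~\eqref{eq:alpha}, because $\min\{1,q\}$ is a
test whose $Q_Y$-mean is at most $Q_Y[q]\le\lambda\delta_2$. When $\phi$
attains $\alpha_{\delta_1}(P_Y,W_\varnothing)$, \eqref{eq:general}
and~\eqref{eq:trunc} give \eqref{eq:fa}--\eqref{eq:ie}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:refined}}\label{app:refined}
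Let $s\triangleq\ind\{f>\lambda h\}$. For every test $\phi(y)$,
\begin{align}
B(\phi s)&=1-\int\phi\,(f-\lambda h)^+\nonumber\\
&=P_Y[1-\phi]+P_{XY}\bigl[\phi\min\{1,\lambda e^{-\imath}\}\bigr].
\label{eq:opt}
\end{align}
By~\eqref{eq:general} with $t=\phi s$, four codes on two codebooks achieve the
bounds in part~1. To discard one of them, let $p\in\mathbb{R}^4$ be the vector
of their weights. Choose $z\ne0$ orthogonal to the all-ones vector and to the
vectors of their FA and MD probabilities, with the sign for which moving $p$
along $z$ does not increase $\Pie$. Since $z$ has a negative entry, we can move
until a weight vanishes. This proves part~1.

For part~2, take $\phi\equiv1$. Since $B(t)=1-\int t\,(f-\lambda h)$, the test
$s$ minimizes $B$. Hence, \eqref{eq:trunc} gives $B(s)\le\Delta$ for all $Q_Y$
and all admissible $\delta_2$. Conversely, let $Q_Y=P_Y$ and
$\delta_2=P_XP_Y[s]$. This choice is admissible because
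$\lambda\delta_2\le P_{XY}[s]\le1$, and it yields
$\Delta\le\lambda\delta_2+P_{XY}[1-s]=B(s)$. The value of $B(s)$ is given
by~\eqref{eq:opt}.\hfill$\blacksquare$

\end{document}
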